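\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PM}{\mathbb{P}}
\newcommand{\EM}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A quasimartingale characterization of stable type, with information in place of independence.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the quasimartingale characterization of Banach spaces of stable type $p$ ($1<p<2$) to conditionally centered sums of dependent variables, and to operators, with no smoothness assumption. Independence is replaced by an integral test on the size of each variable and on the information it shares with its past. For bounded variables, the test cannot be weakened in any non-superreflexive space.

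For $p=1$ we obtain a classification. Let $b_n\geq1$ be nondecreasing. The strong law holds for all uniformly bounded martingale differences with information at most $b_n$ if and only if the space is superreflexive, or is B-convex and $b_n=o(n)$.

In type $r<2$, a bound $J$ on the information of bounded increments costs a factor $J^{1-1/r}$ in the estimate $n^{1/r}$. We construct a space of type 2 in which the cost in the estimate $\sqrt n$ is exponential in $J$.
\end{abstract}

\section{Introduction}

``When the geometry of a Banach space allows a strong law of large numbers (SLLN), how much independence does that law use?'' The classical theory treats the two extreme cases. Independent summands are governed by stable type. Arbitrary martingale differences are governed by uniform smoothness, which is a strictly stronger requirement. Our aim is to describe what lies between them.

Throughout, $\cA$ and $\cB$ are real separable Banach spaces and $T:\cA\to\cB$ is a nonzero bounded operator. The main case is $\cA=\cB$, $T=\mathrm{Id}$. The $\eps_k$ are independent Rademacher random variables (r.v.). The letters $C,c$ stand for positive absolute constants, and $C_p,c_p$ for constants depending only on $p$. Their values may change from line to line.

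\begin{definition}~
\begin{enumerate}
\item For $m\geq1$ we put
$$R(m):=\sup\Big\{\EM\Big\|\sum_{i=1}^m\eps_iTx_i\Big\|:\ \|x_i\|\leq1\Big\}.$$
This sequence is nondecreasing and $R(1)=\|T\|$.
\item The space $\cB$ is of type $r\in(1,2]$ if there is $A$ such that, for all finite sequences,
$(\EM\|\sum\eps_ix_i\|^2)^{1/2}\leq A(\sum\|x_i\|^r)^{1/r}$.
\item The space $\cB$ is of stable type $p\in[1,2)$ if it is of type $r$ for some $r>p$.
\end{enumerate}
\end{definition}

\begin{remark}\label{r:mp}
By the Maurey--Pisier theorem (\cite{MP}, \cite[chapter 9]{LT}), the last definition agrees with the usual one, and a space which is not of stable type $p$ contains the spaces $\ell_p^m$ uniformly. For $T=\mathrm{Id}$, therefore, either $R(m)=O(m^{1/r})$ for some $r>p$, or $\inf_m m^{-1/p}R(m)>0$. Stable type 1 is also called B-convexity.
\end{remark}

The two extreme cases are described by the following results, in which $S_n=X_1+\cdots+X_n$.

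\begin{theorem}[Beck \cite{Beck}, Pisier \cite{Pi75}]\label{t:bp}~
\begin{enumerate}
\item $\cB$ is of stable type 1 if and only if $S_n/n\to0$ a.s. for all uniformly bounded sequences of independent centered r.v.
\item $\cB$ is superreflexive if and only if $S_n/n\to0$ a.s. for all uniformly bounded sequences of martingale differences.
\end{enumerate}
\end{theorem}

\begin{theorem}[Hechner--Heinkel \cite{HH}]\label{t:hh}
For $1<p<2$, the space $\cB$ is of stable type $p$ if and only if $(S_n/n^{1/p})$ is a quasimartingale whenever the $X_n$ are independent, centered, and satisfy
$$\int_0^\infty\sup_n\PM(\|X_n\|>t)^{1/p}\,dt<\infty .$$
\end{theorem}

James \cite{Ja78} constructed a nonreflexive space of type 2. So independence cannot simply be replaced by the martingale property in theorem \ref{t:hh}. The refinements of that theorem in \cite{LQR,Th} keep independence, and the Marcinkiewicz--Zygmund laws for pairwise independent r.v. in \cite{Osc} use a stronger notion of type.

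We keep the geometric hypothesis and measure dependence by the information $I_n$ that $X_n$ shares with its past. We prove the following.
\begin{itemize}
\item Theorem \ref{t:hh} holds for dependent r.v., centered conditionally on the past, under an integral test on the pair $(\|X_n\|,I_n)$. We determine all operators for which it holds (theorem \ref{t:main}). For bounded r.v. the test is optimal in every non-superreflexive space (theorem \ref{t:opt}).
\item For bounded r.v., Beck's law survives as long as $I_n=o(n)$. Any larger nondecreasing allowance forces superreflexivity (theorem \ref{t:one}).
\item The inequality behind these results has no analogue at the exponent 2 (theorem \ref{t:two}).
\end{itemize}

The closest earlier work is on smoothed online learning \cite{RST}, where conditional laws have densities bounded by a constant $1/\sigma$. Haghtalab, Roughgarden and Shetty \cite{HRS} showed for Vapnik--Chervonenkis classes that the rates of the independent case then persist up to powers of $\log(n/\sigma)$. Block, Dagan, Golowich and Rakhlin \cite{BDGR} did the same for real-valued classes, and divergence constraints are studied in \cite{BP}. The idea that a density bound costs only its logarithm is theirs. Proposition \ref{p:ineq} below removes the losses in $\log n$ for exponents below 2 and gives the exact power of $\log(1/\sigma)$. Both points are needed for the exact thresholds above. Theorem \ref{t:two} shows that at the exponent 2 a loss is unavoidable.

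\section{A quasimartingale characterization without independence.}

We first say how dependence is measured.

\begin{definition}\label{d:info}
Let $(X_n)$ be a sequence of integrable $\cA$-valued r.v., adapted to a filtration $(\cF_n)_{n\geq0}$, and let $P_n$ be the law of $X_n$. The sequence has \emph{finite information} if, for each $n$, the conditional law of $X_n$ given $\cF_{n-1}$ has a (jointly measurable) density $\rho_n$ with respect to $P_n$. We then put
$$I_n:=1+\log^+\rho_n(X_n).$$
From now on,
$$S_n:=\sum_{k=1}^n\big(X_k-\EM(X_k|\cF_{k-1})\big).$$
\end{definition}

\begin{remark}\label{r:info}~
\begin{enumerate}
\item For independent r.v. with their natural filtration, $I_n=1$. In general, $\EM\log\rho_n(X_n)$ is the mutual information of $X_n$ and $\cF_{n-1}$, and $\EM I_n$ exceeds it by at most 2.
\item If $X_n$ takes at most $K$ values, then $\rho_n(x)\leq1/P_n(\{x\})$. Hence
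$\PM(I_n>1+\log K+u)\leq e^{-u}$ for $u\geq0$.
\item If the conditional law of $X_n$ is a function $\nu_W$ of a discrete r.v. $W$, then $P_n\geq\PM(W=w)\nu_w$. Hence $\rho_n\leq1/\PM(W=w)$ on the event $\{W=w\}$.
\end{enumerate}
\end{remark}

\begin{definition}
An adapted integrable sequence $(Z_n)$ is a \emph{quasimartingale} if
$\sum_n\EM\|\EM(Z_{n+1}-Z_n|\cF_n)\|<\infty$.
\end{definition}

\begin{remark}\label{r:qm}
As $(S_n)$ is a martingale, $(TS_n/n^{1/p})$ is a quasimartingale exactly when
$$\sum_{n\geq1}\frac{\EM\|TS_n\|}{n^{1+1/p}}<\infty .$$
Since $\EM\|TS_n\|$ is nondecreasing, this implies $\sum_l2^{-l/p}\EM\|TS_{2^l}\|<\infty$. Doob's maximal inequality and the Borel--Cantelli lemma then give $TS_n/n^{1/p}\to0$ a.s.
\end{remark}

For $t>0$, let $v(t)$ be the supremum of the integers $m\geq0$ for which the unit ball of $\cA$ contains $x_1,\dots,x_m$ with $\|\sum a_iTx_i\|\geq t\sum|a_i|$ for all scalars $a_i$. Up to a change of scale, this is the fat-shattering dimension attached to $T$.

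\begin{theorem}\label{t:main}
For $1<p<2$, these three conditions are equivalent:
\begin{enumerate}
\item $Q:=\sum_{l\geq0}2^{-l/p}R(2^l)<\infty$.
\item $\int_0^\infty v(t)^{1-1/p}\,dt<\infty$.
\item $(TS_n/n^{1/p})$ is a quasimartingale for every sequence $(X_n)$ with finite information such that
\begin{equation}\label{e:test}
\Lambda:=\int_0^\infty\!\!\int_0^\infty\Big(\frac{g(t,u)}{u}\Big)^{1/p}dt\,du<\infty,
\end{equation}
where $g(t,u):=\sup_n\PM(\|X_n\|>t,\ I_n>u)$.
\end{enumerate}
When they hold, every such sequence satisfies
\begin{equation}\label{e:prod}
\sum_{n\geq1}\frac{\EM\|TS_n\|}{n^{1+1/p}}\leq C_p\,Q\,\Lambda .
\end{equation}
For $T=\mathrm{Id}$, they hold if and only if $\cB$ is of stable type $p$.
\end{theorem}

The condition on the information is optimal in the following sense.

\begin{theorem}\label{t:opt}
Let $1<p<2$, let $\cB$ be of stable type $p$ and not superreflexive, and let $\gamma:[1,\infty)\to[0,1]$ be nonincreasing. These two conditions are equivalent:
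\begin{enumerate}
\item $\int_1^\infty(\gamma(u)/u)^{1/p}\,du<\infty$.
\item $(S_n/n^{1/p})$ is a quasimartingale for every sequence of martingale differences in the unit ball of $\cB$ which has finite information and satisfies $\PM(I_n>u)\leq\gamma(u)$ for all $n$ and all $u\geq1$.
\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item For independent r.v., $g(t,u)$ vanishes for $u\geq1$, and (\ref{e:test}) is the hypothesis of theorem \ref{t:hh}.
\item For uniformly bounded r.v., (\ref{e:test}) holds if $\sup_n\EM I_n^\alpha<\infty$ for some $\alpha>p-1$. In particular, bounded mutual information is enough for every $p<2$.
\item We do not claim that (\ref{e:test}) is optimal jointly in $t$ and $u$.
\end{enumerate}
\end{remark}

The proofs rest on an inequality which holds for every operator. Put $\Phi(x):=xR(1)$ for $0<x<1$, and
$$\Phi(x):=\sum_{l\geq0,\ 2^l\leq x}R(2^l)\Big(\frac{x}{2^l}\log\frac{ex}{2^l}\Big)^{1/2}\qquad(x\geq1).$$

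\begin{proposition}\label{p:ineq}
Let $0<\theta\leq1$ and $J\geq1$. Let $Y_1,\dots,Y_n$ be adapted r.v. in the unit ball of $\cA$ with $\PM(Y_k\neq0)\leq\theta$. Assume that there are nonrandom measures $\mu_k$, of mass at most $\theta e^J$, such that
$$\PM(Y_k\in A|\cF_{k-1})\leq\mu_k(A)\quad\text{a.s., for every Borel set }A\not\ni0 .$$
Then $Z_n:=\sum_{k\leq n}(Y_k-\EM(Y_k|\cF_{k-1}))$ satisfies
$$\EM\|TZ_n\|\leq CJ\,\Phi(n\theta/J).$$
In particular, if $R(m)\leq Am^{1/r}$ for all $m$, with $1<r<2$, then
\begin{equation}\label{e:power}
\EM\|TZ_n\|\leq C_rA\,(n\theta)^{1/r}J^{1-1/r}.
\end{equation}
\end{proposition}

\noindent\emph{Proof of proposition \ref{p:ineq}.}

We shall describe a norming functional of the sum by means of a few of the summands, and pay about $J$ for each summand used. This is a form of sample compression \cite{LW}. The use of the minimax theorem in that setting comes from \cite{MY}, and that of medians from \cite{HKS}.

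Let $F:=\{f\circ T:\ f\in\cB',\ \|f\|\leq1\}$. We need Sudakov's minoration for Rademacher processes \cite[theorem 4.15]{LT}. It states that there is an absolute constant $C_0$ such that, if $V\subset\mathbb R^m$ and $\EM\sup_{z\in V}|\sum\eps_iz_i|\leq a$, then for every $\delta>0$ the set $V$ is covered by at most $\exp(C_0^2a^2/\delta^2)$ translates of $C_0aB_1^m+\delta B_2^m$. Here $B_s^m$ is the unit ball of $\ell_s^m$.

Take $a=R(m)$ and $\delta=C_0a/\sqrt m$, so that $\delta B_2^m\subset C_0aB_1^m$. For each multiset $y=\{y_1,\dots,y_m\}$ in the unit ball of $\cA$, we can then fix $F(y)\subset F$ such that
\begin{equation}\label{e:net}
\mathrm{Card}\,F(y)\leq e^m,\qquad
\sup_{\varphi\in F}\ \min_{f\in F(y)}\sum_{i=1}^m|f(y_i)-\varphi(y_i)|\leq CR(m).
\end{equation}
Put $F(\emptyset):=\{0\}$.

For a finite subset $A$ of the unit ball, let $\cH_m(A)$ be the set of pointwise medians of five functionals, each taken from some $F(y)$ with $y$ a multiset of at most $m$ points of $A$. These functions are odd. The set $\cH_m(A)$ contains $0$ and increases with $m$.

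\begin{lemma}\label{l:med}
Let $x_1,\dots,x_\kappa$ be in the unit ball, let $\varphi\in F$ and let $m\geq1$. There is $h\in\cH_m(\{x_1,\dots,x_\kappa\})$ with
$$\sum_{k=1}^\kappa(h(x_k)-\varphi(x_k))^2\leq C\kappa\,(R(m)/m)^2 .$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l:med}]
We may assume $\kappa\geq1$. Let $\nu$ be a probability on the points $x_k$, and draw $y_1,\dots,y_m$ independently with law $\nu$. Symmetrization and the contraction principle \cite[theorem 4.12]{LT} give
$$\EM\sup_{f\in F}\Big(\int|f-\varphi|\,d\nu-\frac1m\sum_{i=1}^m|f-\varphi|(y_i)\Big)\leq C\,\frac{R(m)}m .$$
By (\ref{e:net}), there are therefore $y$ and $f\in F(y)$ with $\int|f-\varphi|\,d\nu\leq\eta$, where $\eta:=CR(m)/m$.

This holds for every $\nu$. By the minimax theorem, there is a random element $f$ of the finite set $\bigcup_yF(y)$ such that $\EM|f-\varphi|(x_k)\leq\eta$ for all $k$. Let $h$ be the median of five independent copies of $f$. If $|h-\varphi|(x_k)>s$, then at least three of the copies differ from $\varphi$ by more than $s$ at $x_k$. Thus
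$$\PM(|h-\varphi|(x_k)>s)\leq10(\eta/s)^3,$$
and so $\EM(h-\varphi)^2(x_k)\leq14\eta^2$. Sum over $k$ and choose a suitable value of $h$.
\end{proof}

We return to the $Y_k$ and put $N:=n\theta$. We may assume that each $Y_k$ takes finitely many values. Indeed, the identity of the unit ball is a pointwise limit of Borel self-maps of the ball which have finite range and fix $0$. Composition with such a map preserves the hypotheses, with $\mu_k$ replaced by its image, and dominated convergence applies. We may also assume $\mu_k(\{0\})=0$.

Let $\nu_k$ be the conditional law of $Y_k$ given $\cF_{k-1}$. On a larger probability space, take $Y_1',\dots,Y_n'$ which are, given $\cF_n$, independent with laws $\nu_1,\dots,\nu_n$. Put
$$D_k:=\tfrac12(Y_k-Y_k'),\qquad \cG_k:=\cF_k\vee\sigma(Y_1',\dots,Y_k'),$$
and let $\kappa$ be the number of indices $k$ with $D_k\neq0$. Then
\begin{equation}\label{e:sym}
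Z_n=2\,\EM\Big(\sum_kD_k\,\Big|\,\cF_n\Big),\qquad \EM\kappa\leq2N .
\end{equation}
Given $\cG_{k-1}$, the r.v. $Y_k$ and $Y_k'$ are independent with the same law $\nu_k\leq\mu_k+\delta_0$. So $D_k$ is conditionally symmetric, and there are nonrandom weights $w_k(y)$ such that
$$\PM(D_k=y|\cG_{k-1})\leq w_k(y)\quad(y\neq0),\qquad
\sum_{y\neq0}w_k(y)\leq(\theta e^J+1)^2-1\leq3\theta e^{2J}.$$

Write $\cH_m:=\cH_m(\{D_k:D_k\neq0\})$ and $\psi(a):=a-a^2/2$. For $\lambda>0$ put
$$\Xi(m,\lambda):=\max_{h,h'\in\cH_m}\ \sum_{k=1}^n\psi\big(\lambda(h-h')(D_k)\big).$$

\begin{lemma}\label{l:exp}
$\EM\exp\Xi(m,\lambda)\leq\exp\big(Cm\,(J+\log^+(N/m))\big)$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{l:exp}]
A pair $h,h'\in\cH_m$ is built from the values $D_k\neq0$ with $k$ in some set $G$ of at most $10m$ indices. Fix such a set $G$ and nonzero values $(y_k)_{k\in G}$. At most $\binom{11m}{m}\leq2^{11m}$ multisets of size at most $m$ can be formed from these values. So they produce at most $(2^{11m}e^m)^{10}$ pairs $h,h'$.

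For each of these pairs, $q:=\lambda(h-h')$ is a nonrandom odd function. For $k\notin G$, conditional symmetry gives, as in \cite{dlP},
$$\EM\big(e^{\psi(q(D_k))}\big|\cG_{k-1}\big)
=\EM\big(\cosh(q(D_k))\,e^{-q(D_k)^2/2}\big|\cG_{k-1}\big)\leq1 .$$
For $k\in G$, since $\psi\leq1/2$,
$$\EM\big(\one_{\{D_k=y_k\}}e^{\psi(q(D_k))}\big|\cG_{k-1}\big)\leq e^{1/2}w_k(y_k).$$
By successive conditioning,
$$\EM\Big(\prod_{k\in G}\one_{\{D_k=y_k\}}\prod_{k=1}^ne^{\psi(q(D_k))}\Big)\leq e^{5m}\prod_{k\in G}w_k(y_k).$$
Now sum over the pairs, the values and the sets $G$. With $M:=3Ne^{2J}$ and $b:=\max(1,M/(10m))$, we obtain
$$\EM\exp\Xi(m,\lambda)\leq e^{Cm}\sum_{i=0}^{10m}\frac{M^i}{i!}\leq e^{Cm}b^{10m}e^{M/b}.$$
It remains to note that $M/b\leq10m$ and $\log b\leq2J+\log^+(N/m)$.
\end{proof}

We can now finish the proof of proposition \ref{p:ineq} by chaining. Let $x:=N/J$. If $x<1$, the bound $\EM\|TZ_n\|\leq2N\|T\|$ is enough. Otherwise, let $2^L\leq x<2^{L+1}$ and put $r_l:=R(2^l)/2^l$.

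For each outcome, choose $\varphi\in F$ with $\varphi(\sum D_k)=\|T\sum D_k\|$. For $0\leq l\leq L$, let $h_l\in\cH_{2^l}$ be given by lemma \ref{l:med} applied to the nonzero $D_k$, and put $h_{-1}:=0$. Since $r_{l-1}\leq2r_l$ for $l\geq1$, and $|\varphi(D_k)|\leq r_0$, we have
$$\sum_k(h_l-h_{l-1})^2(D_k)\leq C\kappa r_l^2,\qquad \sum_k|\varphi-h_L|(D_k)\leq C\kappa r_L .$$
Hence, for any nonrandom $\lambda_l>0$,
$$\Big\|T\sum_kD_k\Big\|\leq C\kappa r_L+\sum_{l=0}^L\Big(\frac{\Xi(2^l,\lambda_l)}{\lambda_l}+C\lambda_l\kappa r_l^2\Big).$$
For $l\leq L$ we have $J+\log(N/2^l)\leq2J\log(ex/2^l)$. So lemma \ref{l:exp} and Jensen's inequality give
$$\EM\,\Xi(2^l,\lambda_l)\leq CH_l,\qquad H_l:=2^lJ\log(ex/2^l).$$
Take $\lambda_l:=r_l^{-1}(H_l/N)^{1/2}$. By (\ref{e:sym}),
$$\EM\|TZ_n\|\leq CNr_L+C\sum_{l=0}^Lr_l(NH_l)^{1/2}.$$
The last sum equals $J\Phi(x)$, and $Nr_L\leq2JR(2^L)\leq2J\Phi(x)$. This proves the first assertion. If $R(m)\leq Am^{1/r}$ with $1<r<2$, then $\Phi(x)\leq C_rAx^{1/r}$ for all $x>0$, which gives (\ref{e:power}).\qed

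\bigskip
\noindent\emph{Proof of theorem \ref{t:main}.}

We begin with $1\Rightarrow3$ and (\ref{e:prod}). We claim that, for $0<a\leq1$,
\begin{equation}\label{e:hardy}
\sum_{n\geq1}\frac{\Phi(an)}{n^{1+1/p}}\leq C_p\,Q\,a^{1/p}.
\end{equation}
The terms with $an<1$ contribute $aR(1)\sum_{n<1/a}n^{-1/p}\leq C_pR(1)a^{1/p}$. For the others, fix $\alpha\in(1/2,1/p)$. They contribute at most
$$C_p\sum_{l\geq0}R(2^l)\sum_{n\geq2^l/a}\Big(\frac{an}{2^l}\Big)^{\alpha}n^{-1-1/p}
\leq C_p\sum_{l\geq0}R(2^l)\Big(\frac a{2^l}\Big)^{1/p}.$$
This proves the claim.

Now split each $X_k$ according to its size and its information. For $i\in\mathbb Z$ and $j\geq0$, put
$$Y_k^{ij}:=2^{-i-1}X_k\,\one_{\{2^i<\|X_k\|\leq2^{i+1},\ 2^{j-1}<I_k\leq2^j\}},$$
$$g_{ij}:=g(2^i,2^{j-1}),\qquad \theta_{ij}:=\max\big(g_{ij},\,e^{-2^j}g_{i0}\big).$$
Note that $g_{i0}=\sup_k\PM(\|X_k\|>2^i)$. Indices $i$ with $g_{i0}=0$ can be discarded.

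We have $\PM(Y_k^{ij}\neq0)\leq\theta_{ij}$. Away from $0$, the conditional law of $Y_k^{ij}$ is at most $e^{2^j}$ times the image, under $x\mapsto2^{-i-1}x$, of the restriction of $P_k$ to $\{2^i<\|x\|\leq2^{i+1}\}$. This dominating measure has mass at most $e^{2^j}g_{i0}\leq\theta_{ij}e^{2^{j+1}}$. So proposition \ref{p:ineq} applies with $\theta=\theta_{ij}$ and $J=2^{j+1}$.

As $X_k=\sum_{i,j}2^{i+1}Y_k^{ij}$ in $L^1$, we get
$$\EM\|TS_n\|\leq C\sum_{i,j}2^{i+j}\,\Phi(n\theta_{ij}2^{-j-1}).$$
By (\ref{e:hardy}),
$$\sum_{n\geq1}\frac{\EM\|TS_n\|}{n^{1+1/p}}
\leq C_pQ\sum_{i,j}2^i2^{j(1-1/p)}\theta_{ij}^{1/p}
\leq C_pQ\sum_{i,j}2^i2^{j(1-1/p)}g_{ij}^{1/p}.$$
Finally, $g\geq g_{ij}$ on the rectangle $(2^{i-1},2^i]\times(2^{j-2},2^{j-1}]$. These rectangles are disjoint, so the last sum is at most $C\Lambda$.

\medskip
We turn to $3\Rightarrow1$. For each $l\geq0$, choose $x_k$ in the unit ball, $2^l\leq k<2^{l+1}$, such that the Rademacher average of these $Tx_k$ is at least $R(2^l)/2$. The r.v. $X_k:=\eps_kx_k$ are independent and bounded, so they satisfy (\ref{e:test}). By Jensen's inequality, $\EM\|TS_n\|\geq R(2^l)/2$ for $n\geq2^{l+1}$. Remark \ref{r:qm} gives $Q<\infty$.

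\medskip
The equivalence $1\Leftrightarrow2$ follows from a theorem of Rudelson and Vershynin \cite{RV}. Their bound for Rademacher averages in terms of the combinatorial dimension, applied to the restrictions of $F$ to $m$ points, reads
$$R(m)\leq C\sqrt m\int_0^\infty\min(v(t),m)^{1/2}\,dt .$$
Put $t_l:=\sup\{t:v(t)\geq2^l\}$, with $\sup\emptyset=0$. This bound and the definition of $v$ give
$$2^lt_l\leq R(2^l)\leq C2^{l/2}\sum_{i=0}^l2^{i/2}t_i .$$
Since $p<2$, it follows that $Q$ is comparable to $\sum_l2^{l(1-1/p)}t_l$, and hence to $\int_0^\infty v^{1-1/p}$.

The last assertion of the theorem is a consequence of remark \ref{r:mp}.\qed

\bigskip
For theorem \ref{t:opt} we use the classical trees of a non-superreflexive space.

\begin{lemma}\label{l:tree}
If $\cB$ is not superreflexive, then for every $h\geq1$ there are vectors $x_k(s_1,\dots,s_{k-1})$ in its unit ball ($k\leq h$, $s_i=\pm1$) such that, for all signs $s_k$ and all $a_k\geq0$,
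$$\Big\|\sum_{k=1}^ha_ks_k\,x_k(s_1,\dots,s_{k-1})\Big\|\geq\frac18\sum_{k=1}^ha_k .$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l:tree}]
By James's criterion \cite{Ja72}, there are $z_i\in\cB$ and $f_j\in\cB'$ of norm at most 1, for $1\leq i,j\leq2^h$, with $f_j(z_i)=\frac12\one_{\{j\leq i\}}$. Put $z_0:=0$.

Starting from $(0,2^h]$, let each sign select the left half of the current interval if it is $+1$, and the right half otherwise. If $s_1,\dots,s_{k-1}$ lead to the interval $(a,b]$, put $x_k:=(2z_{(a+b)/2}-z_a-z_b)/4$. If the $h$ signs lead to $(j-1,j]$, then $f_j(s_kx_k)=1/8$ for every $k$.
\end{proof}

\noindent\emph{Proof of theorem \ref{t:opt}.}

The implication $1\Rightarrow2$ is contained in theorem \ref{t:main}. Suppose that the integral diverges. Then $\theta_j:=\gamma(2^j)>0$ for all $j\geq0$, and
$$\sum_j2^{j(1-1/p)}\theta_j^{1/p}=\infty.$$

We build the sequence from consecutive independent blocks. Block $j$ uses the vectors of lemma \ref{l:tree} with $h=2^j$. It consists of $2^j$ stages, each of length $\ell_j:=\lceil1/\theta_j\rceil$. During stage $k$ we put
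$$X_n:=\xi_n\,x_k(s_1,\dots,s_{k-1}),$$
where the $\xi_n$ are independent, equal to $1$ and to $-1$ with probability $\theta_j/2$ each, and equal to $0$ otherwise. Let $\sigma_k$ be the sum of the $\xi_n$ of stage $k$. We take for $s_k$ the sign of $\sigma_k$, a fair coin being tossed if $\sigma_k=0$. The $s_k$ are independent fair signs, and the $X_n$ are martingale differences for the filtration generated by the $\xi_n$ and the coins.

The conditional probability that $X_n=0$ is not random, so $I_n=1$ when $X_n=0$. In all cases, item 3 of remark \ref{r:info} gives $I_n\leq1+(k-1)\log2\leq2^j$. Hence, for $u\geq1$,
$$\PM(I_n>u)\leq\theta_j\one_{\{u<2^j\}}\leq\gamma(u).$$

We have $\EM\sigma_k^2\geq1$ and $\EM\sigma_k^4\leq4(\EM\sigma_k^2)^2$, so $\EM|\sigma_k|\geq1/2$ by H\"older's inequality. By lemma \ref{l:tree}, the sum of block $j$ has expected norm at least $2^j/16$.

The lengths $n_j:=2^j\ell_j$ of the blocks satisfy $n_{j+1}\geq2n_j$. So block $j$ is over by time $2n_j$, and Jensen's inequality gives $\EM\|S_n\|\geq2^j/16$ on the interval $2n_j\leq n<4n_j$. These intervals are disjoint. Therefore
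$$\sum_n\frac{\EM\|S_n\|}{n^{1+1/p}}\geq c\sum_j2^jn_j^{-1/p}\geq c\sum_j2^{j(1-1/p)}\theta_j^{1/p}=\infty .$$
\qed

\begin{remark}
The power of $J$ in (\ref{e:power}) is exact. Let $\cB_0$ be James's nonreflexive space of type 2, so that $\ell_r(\cB_0)$ is of type $r$. For $1\leq J\leq n$, put $h:=\lfloor J\rfloor$. In each of $\lfloor n/h\rfloor$ coordinates in turn, run an independent martingale with the $h$ increments $\eps_kx_k(\eps_1,\dots,\eps_{k-1})$. The hypotheses of proposition \ref{p:ineq} hold with $\theta=1$, and the sum has norm at least $\lfloor n/h\rfloor^{1/r}h/8\geq c\,n^{1/r}J^{1-1/r}$.
\end{remark}

\section{How much information is allowed when $p=1$?}

For the normalization $n$, the almost sure law can be settled in every Banach space. Nothing lies between the two halves of theorem \ref{t:bp}, and the passage from one to the other takes place at linear information.

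\begin{theorem}\label{t:one}
Let $(b_n)$ be a nondecreasing sequence with $b_1\geq1$. These two conditions are equivalent:
\begin{enumerate}
\item Either $\cB$ is superreflexive, or $\cB$ is of stable type 1 and $b_n=o(n)$.
\item $S_n/n\to0$ a.s. for every uniformly bounded sequence of $\cB$-valued martingale differences which has finite information and satisfies $I_n\leq b_n$ a.s. for all $n$.
\end{enumerate}
\end{theorem}

The positive part follows from a more precise statement.

\begin{proposition}\label{p:as}
Assume that $R(m)=o(m)$. If $(X_n)$ is uniformly bounded and has finite information, then $TS_n/n\to0$ a.s. on the event $\{I_n/n\to0\}$.
\end{proposition}

\begin{proof}[Proof of proposition \ref{p:as}]
We may assume $\|T\|\leq1$ and $\|X_n\|\leq1$. Fix $\delta>0$, put $Y_k:=X_k\one_{\{I_k\leq\delta k\}}$, and let $Z_n$ be the conditionally centered sums of the $Y_k$.

On the event $\{I_n/n\to0\}$, only finitely many of the events $\{I_k>\delta k\}$ occur. By L\'evy's conditional Borel--Cantelli lemma, $\sum_k\PM(I_k>\delta k|\cF_{k-1})<\infty$ a.s. on that event. So $S_n-Z_n$ remains bounded there.

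For $n\geq1/\delta$, the hypotheses of proposition \ref{p:ineq} hold with $\theta=1$, $J=\delta n$ and $\mu_k=e^{\delta n}P_k$. We use the notation of its proof, with a single value of $m$. The function $h$ of lemma \ref{l:med} satisfies $|h(D_k)|\leq1$, so for every $\lambda>0$,
$$\lambda\Big\|T\sum_kD_k\Big\|\leq C\lambda n\frac{R(m)}m+\frac{\lambda^2n}2+\Xi(m,\lambda).$$
By lemma \ref{l:exp}, (\ref{e:sym}) and Jensen's inequality,
$$\EM\exp\Big(\frac\lambda2\|TZ_n\|\Big)\leq\exp\Big(C\lambda n\frac{R(m)}m+\frac{\lambda^2n}2+Cm(\delta n+\log n)\Big).$$
This estimate passes from finitely valued to general $Y_k$ by dominated convergence. Markov's inequality and the Borel--Cantelli lemma now give, a.s.,
$$\limsup_n\frac{\|TZ_n\|}n\leq C\Big(\frac{R(m)}m+\lambda+\frac{m\delta}\lambda\Big).$$
The same bound holds for $TS_n$ on $\{I_n/n\to0\}$. Let $\delta\to0$, then $\lambda\to0$, then $m\to\infty$, along sequences.
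\end{proof}

\begin{proof}[Proof of theorem \ref{t:one}]
The implication $1\Rightarrow2$ follows from theorem \ref{t:bp} and proposition \ref{p:as}.

Assume 2. Independent r.v. have $I_n=1$, so $\cB$ is of stable type 1 by Beck's theorem. Suppose that $\cB$ is not superreflexive and that $b_n\neq o(n)$. There are then $\delta\in(0,1)$ and integers $n_j\geq1/\delta$ with $n_{j+1}\geq2n_j$ and $b_{n_j}\geq\delta n_j$.

Apply lemma \ref{l:tree} with $h_j:=\lfloor\delta n_j\rfloor$. Using new signs for each $j$, put
$$X_{n_j+k}:=\eps_kx_k(\eps_1,\dots,\eps_{k-1})\qquad(1\leq k\leq h_j),$$
and $X_n:=0$ at all other times. By remark \ref{r:info}, $I_{n_j+k}\leq k\leq b_{n_j}\leq b_{n_j+k}$, and $I_n=1$ at the other times. But $\|S_{n_j+h_j}-S_{n_j}\|\geq h_j/8$ for every outcome, which contradicts 2.
\end{proof}

\begin{remark}
By remark \ref{r:info}, the condition $I_n/n\to0$ holds a.s. in the following cases.
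\begin{enumerate}
\item The r.v. $X_n$ takes $e^{o(n)}$ values, whatever the dependence between the $X_n$.
\item $X_n=f_n(W_{n-1},W_n)$, where the functions $f_n$ are arbitrary and $(W_n)$ is a finitely supported random walk with zero asymptotic entropy on a group. Here $(\cF_n)$ is the filtration of the walk, and one uses Shannon's theorem for random walks \cite{KV}.
\end{enumerate}
\end{remark}

\section{Can the exponent 2 be reached?}

Consider martingale differences in the unit ball, each of which takes at most $K\geq2$ values. In a space of type $r<2$, proposition \ref{p:ineq} with counting measures bounds $\EM\|S_n\|$ by a multiple of $n^{1/r}(\log K)^{1-1/r}$. One might therefore expect the bound $\sqrt{n\log K}$ in type 2. The proposition gives this only up to a factor $\log^{3/2}(en)$. Without a factor depending on $n$, no power of $\log K$ is enough.

\begin{theorem}\label{t:two}
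There are a separable Banach space of type 2 and a constant $c>0$ with the following property. For every $K\geq2$ there are $n$ and martingale differences $X_1,\dots,X_n$ in the unit ball, each taking at most $K$ values, such that
$$\EM\|S_n\|\geq c\,K^{1/20}\sqrt n .$$
\end{theorem}

We have not tried to optimize the exponent $1/20$. The construction encodes earlier signs in later supports, in the manner of Maurey and Rosenthal \cite{MR}. It uses the spaces of Pisier and Xu.

For a real function $f$ on a finite totally ordered set, let $\|f\|_{v_s}$ be the supremum of $(|f(t_0)|^s+\sum_i|f(t_i)-f(t_{i-1})|^s)^{1/s}$ over all increasing sequences $(t_i)$.

\begin{lemma}[Pisier--Xu \cite{PX}; see also {\cite[chapter 12]{Pi16}}]\label{l:px}
The real interpolation space $\cY:=(v_1,\ell_\infty)_{4/5,2}$ is of type 2, and
$$c\|f\|_\infty\leq\|f\|_\cY\leq C\|f\|_{v_4}.$$
All the constants are independent of the ordered set.
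\end{lemma}

Composition with a nondecreasing self-map of the ordered set is a contraction of $v_1$ and of $\ell_\infty$, hence also of $\cY$.

\bigskip
\noindent\emph{Proof of theorem \ref{t:two}.}

Fix an integer $L\geq2$, and put
$$q:=3L^9,\qquad d:=1+\lfloor\log_2q\rfloor,\qquad n_j:=(9q)^j .$$
Consider the tree whose nodes of depth $j$, for $0\leq j\leq L$, are the sequences $(s_1,\dots,s_j)$ with $s_i\in\{-1,1\}^{n_i}$. A \emph{branch} is the set of edges on a path from the root to a leaf.

\medskip
\emph{The vectors attached to the edges.} To each node $w$ of depth $j-1$, $1\leq j\leq L$, attach a word $c_w\in\{1,\dots,q\}^{n_j}$, in such a way that the words of two distinct nodes agree in at most $2n_j/q$ places. For $j=1$ there is only one node. For $j\geq2$, independent uniform words succeed with positive probability: a given pair fails with probability at most $e^{-n_j/(3q)}=e^{-3n_{j-1}}$ by Chernoff's bound, and there are at most $2^{4n_{j-1}}$ pairs.

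Let $(H,|\cdot|)$ be the Euclidean space with orthonormal basis $e_{j,i,a}$, where $j\leq L$, $i\leq n_j$, $a\leq q$. To the edge $\eta$ from $w$ to its child $(w,s)$, attach the unit vector
$$u_\eta:=n_j^{-1/2}\sum_{i=1}^{n_j}s(i)\,e_{j,i,c_w(i)} .$$
Edges with different origins satisfy $|\langle u_\eta,u_{\eta'}\rangle|\leq2/q$. For a set $\Gamma$ of at most $q$ edges with distinct origins, the Gram matrix thus has norm at most 3, and
\begin{equation}\label{e:bessel}
\sum_{\eta\in\Gamma}\langle y,u_\eta\rangle^2\leq3|y|^2\qquad(y\in H).
\end{equation}
Let $b_w(y)$ be the maximum of $|\langle y,u_\eta\rangle|$ over the edges starting at $w$. Then
$$b_w(y)=n_j^{-1/2}\sum_i|\langle y,e_{j,i,c_w(i)}\rangle|\leq|y|.$$

\medskip
\emph{The norm.} Call a set $\Gamma$ of at most $q$ edges with distinct origins \emph{admissible} if:
\begin{enumerate}
\item[(a)] the set $O(\Gamma)$ of these origins contains the ancestors of its elements;
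\item[(b)] every branch has at most $d$ edges which start in $O(\Gamma)$ and are not in $\Gamma$.
\end{enumerate}
Every branch is admissible.

Moreover, every set $O$ of at most $q$ non-leaf nodes which contains the ancestors of its elements is of the form $O(\Gamma)$ with $\Gamma$ admissible. Indeed, as in \cite{ST}, join each node of $O$ to a child whose subtree contains the most nodes of $O$. Following any other edge from a node of $O$ at least halves the number of nodes of $O$ in the current subtree. So a branch does this at most $d$ times.

Order the nodes depth first, each node preceding its descendants, and let $\cY$ be the space of lemma \ref{l:px} on this ordered set. The subtree $U_\eta$ rooted at the end of an edge $\eta$ is an interval. For any set $\Gamma$ of edges put
$$V_\Gamma y:=\sum_{\eta\in\Gamma}\langle y,u_\eta\rangle\one_{U_\eta}.$$
Let $\cB_L$ be the space $H$ with the norm
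$$\|y\|:=d\,|y|+\max_{\Gamma\text{ admissible}}\|V_\Gamma y\|_\cY .$$

Suppose that $\Gamma'$ is contained in an admissible set and meets every branch in at most $k$ edges. Then $\Gamma'$ is a union of $k$ families, in each of which the intervals $U_\eta$ are disjoint. For disjoint intervals, $\|\sum a_\eta\one_{U_\eta}\|_{v_4}\leq C(\sum a_\eta^4)^{1/4}$. Together with (\ref{e:bessel}), this gives
\begin{equation}\label{e:thin}
\|V_{\Gamma'}y\|_\cY\leq Ck\,|y|^{1/2}\max_{\eta\in\Gamma'}|\langle y,u_\eta\rangle|^{1/2}.
\end{equation}
Only the edges of one level act on $e_{j,i,a}$, so $\|e_{j,i,a}\|\leq C_1d$ for an absolute constant $C_1$.

\begin{lemma}\label{l:type}
The type 2 constant of $\cB_L$ is bounded independently of $L$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{l:type}]
Let $y=\sum_k\eps_ky_k$. By homogeneity we may assume $\sum|y_k|^2=1$, so that $\sum\|y_k\|^2\geq d^2$. Let $\sigma:=(\sum y_k^2)^{1/2}$, computed coordinatewise. It is a unit vector of $H$.

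By (\ref{e:bessel}), fewer than $3L^8$ nodes satisfy $b_w(\sigma)>L^{-4}$. With their ancestors they form a set $O_0$ of at most $q$ nodes. Choose an admissible $\Gamma_0$ with $O(\Gamma_0)=O_0$. Neither $O_0$ nor $\Gamma_0$ depends on the signs.

Put $\beta:=\max_{w\notin O_0}b_w(y)$, the maximum being over non-leaf nodes. Let $z$ be obtained from $y$ by keeping only the coordinates whose modulus exceeds $L^2$ times the corresponding coordinate of $\sigma$. The fourth moment of a Rademacher sum is at most three times its squared variance, so $\EM|z|^2\leq3L^{-4}$. Since $b_w(y)\leq L^2b_w(\sigma)+|z|$, we obtain
\begin{equation}\label{e:beta}
(\EM\beta^2)^{1/2}\leq3L^{-2}.
\end{equation}

Let $\Gamma$ be admissible and $O:=O(\Gamma)$. We have
$$V_\Gamma=V_{\Gamma_1}+V_{\Gamma_2}-V_{\Gamma_3}+V_{\Gamma_4},$$
where
\begin{itemize}
\item $\Gamma_1$ consists of the edges of $\Gamma_0$ starting in $O$;
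\item $\Gamma_2$ consists of the edges of $\Gamma\setminus\Gamma_0$ starting in $O_0$;
\item $\Gamma_3$ consists of the edges of $\Gamma_0\setminus\Gamma$ starting in $O$;
\item $\Gamma_4$ consists of the edges of $\Gamma$ starting outside $O_0$.
\end{itemize}
Let $\tau$ be the map which fixes the nodes of $O$ and sends each maximal subtree disjoint from $O$ to its root. It is nondecreasing, and $V_{\Gamma_1}y=(V_{\Gamma_0}y)\circ\tau$. Hence $\|V_{\Gamma_1}y\|_\cY\leq\|V_{\Gamma_0}y\|_\cY$.

By (b), estimate (\ref{e:thin}) applies to $\Gamma_2$ and to $\Gamma_3$ with $k=d$. It applies to $\Gamma_4$ with $k=L$, and there $|\langle y,u_\eta\rangle|\leq\beta$. Taking the maximum over $\Gamma$, we find
$$\|y\|\leq\|V_{\Gamma_0}y\|_\cY+Cd\,|y|+CL(\beta|y|)^{1/2}.$$
The type 2 of $\cY$, the Cauchy--Schwarz inequality and (\ref{e:beta}) now give
$$\EM\|y\|^2\leq C\sum_k\|V_{\Gamma_0}y_k\|_\cY^2+Cd^2+C\leq C\sum_k\|y_k\|^2 .\qedhere$$
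\end{proof}

\emph{The martingale.} We go through the levels $j=1,\dots,L$ in order. Suppose that the node $w=(s_1,\dots,s_{j-1})$ has been determined. For each $i\leq n_j$, make $n_L/n_j$ steps equal to $\pm e_{j,i,c_w(i)}/(C_1d)$, with new independent fair signs. Let $\xi_{j,i}$ be the sum of these signs. Put $s_j(i):=1$ if $\xi_{j,i}\geq0$, and $s_j(i):=-1$ otherwise.

This defines $n:=Ln_L$ martingale differences in the unit ball of $\cB_L$. The indices $j$ and $i$ depend only on the time, so each difference takes at most $2q=6L^9$ values.

Let $\Gamma$ be the branch leading to the leaf $(s_1,\dots,s_L)$. Evaluating $V_\Gamma S_n$ at that leaf, we get
$$\|S_n\|\geq\frac cd\sum_{j=1}^Ln_j^{-1/2}\sum_{i=1}^{n_j}|\xi_{j,i}| .$$
Khintchine's inequality gives $\EM|\xi_{j,i}|\geq c(n_L/n_j)^{1/2}$. Therefore
$$\EM\|S_n\|\geq\frac{cL\sqrt{n_L}}d\geq c\,\frac{\sqrt L}{\log L}\,\sqrt n .$$

By lemma \ref{l:type}, the $\ell_2$-sum of the spaces $\cB_L$, $L\geq2$, is of type 2. Given $K\geq6\cdot2^9$, take the largest $L$ with $6L^9\leq K$. Then $\sqrt L/\log L\geq cK^{1/20}$. For smaller $K$, a single symmetric step of norm one is enough, after decreasing $c$.\qed

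\end{document}
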